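# The Price of Convexity for Private Distance-Sensitive Filters: Which Norms Have a Big Ball?

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private distance-sensitive filter accepts queries within distance $r$ of its data and rejects queries beyond $cr$, erring on each with probability at most $\alpha$. Cesaretti showed that in $\ell_2^d$ one data point costs a privacy loss of $O_c(\ln(1/\alpha))$ in every dimension, by covering the point with a very large ball. We ask what happens in other norms if the point must still be covered by one convex body, of any shape, hidden among convex decoys.

For one data point, fixed $c>1$ and small $\alpha$, we determine the privacy loss of such mechanisms in $\ell_p^d$, $1<p<\infty$, up to factors polylogarithmic in $d/\alpha$. At $\alpha=1/d$ it is $\tilde\Theta(d^{\max(1/p,\,1-2/p)})$ for every $p\ne2$, against $O(\log d)$ for $p=2$. Convexity is free, up to such factors, exactly for $p=2$ and $p\ge3$. As $d\to\infty$, the loss saturates at $\Theta(\alpha^{-1/(p-1)})$ for $1<p<2$ and at $e^{\Theta(1/\alpha)}$ for $p=1$, where unrestricted mechanisms pay $O(\ln(1/\alpha))$. In any norm at Banach–Mazur distance $D$ from $\ell_2^d$, the loss at error $\alpha\le1/(20d^2)$ is $\Omega(D/c)$. The $\ell_p$ bounds also determine, to the same accuracy, the least target dimension of an oblivious linear embedding of $\ell_p^d$ into an arbitrary normed space.

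**Keywords and phrases** differential privacy, distance-sensitive filters, convex order, dimension reduction, lower bounds

## 1 Introduction

A *distance-sensitive filter* [15, 8] for a set $S$ should accept *near* queries, those within distance $r$ of $S$, and reject *far* queries, those beyond distance $cr$. Each fixed query may be answered wrongly with probability $\alpha$.

**Background.** Cesaretti [4] studies the least privacy loss $\varepsilon^*$ with which such a filter can be published, and calls $\Gamma=\varepsilon^*-\ln\frac1\alpha$ the *geometric cost*. For one data point and small $\alpha$, that paper finds $\Gamma=\Theta_c(d)$ in $\ell_\infty^d$ when $c<3$, but $\Gamma=\Theta_c(\min(d,\ln\frac1\alpha))$ in $\ell_2^d$. The saving comes from the errors that a per-query guarantee tolerates, which are pictured there as scattered "dust".

Yet the errors of the winning mechanism are not scattered. It covers the data point with one large Euclidean ball. The other two mechanisms of [4] also cover it with one convex body. In contrast, the usual sketches for $\ell_p$ reach small error by taking medians, and their accept regions are far from convex.

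**The question.** Does some convex body do for other norms what the big ball does for $\ell_2$? Call a mechanism *convex* if it releases convex bodies, one of which serves the data point while the others are decoys (Definition 4). Let $\Gamma_{\rm cvx}$ be the least geometric cost of a convex mechanism for one data point. We ask how $\Gamma_{\rm cvx}$ depends on the norm, and when it exceeds $\Gamma$.

**Why this is hard.** Convexity does not force the body to contain the near region. It may miss an $\alpha$ fraction of the points $x\pm re_j$ and be very thin in those directions. Nor must a cheap body come from a low-dimensional projection, as the big ball shows. So the rank arguments that limit linear embeddings do not apply.

### 1.1 Our results

In statements about $\ell_p$, hidden constants depend only on $p$ and $c$, and tildes hide powers of $\ln(2d/\alpha)$. For $p>1$ put

$$t=\min\big(d^{1/p},\ \alpha^{-1/(p-1)}\big),\qquad \Phi_p=\begin{cases}t&1<p<2,\\ d^{1-2/p}\,t^{3-p}&2<p<3,\\ d^{1-2/p}&3\le p<\infty.\end{cases}$$

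▶ **Theorem 1** ($\ell_p$: thresholds at 1, 2 and 3; informal). *Fix $c>1$ and let $\alpha$ be small enough. Up to an additive constant, $\Gamma_{\rm cvx}=\tilde\Theta(\Phi_p)$ in $\ell_p^d$ for $1<p<\infty$, $p\neq2$, and $\Gamma_{\rm cvx}=\Theta(\min(d,e^{\Theta(1/\alpha)}))$ in $\ell_1^d$.*

The formal version is Theorem 18. Table 1 shows that $p=2$ is an isolated exception. At error $1/d$, the exponent of $d$ tends to $\frac12$ as $p\to2$ from either side, but equals $0$ at $p=2$. Among the other values of $p$, the cheapest is $p=3$.

**Table 1** Geometric cost with and without convexity. The last column follows from standard sketching results (Remark 19).

| | $\Gamma_{\rm cvx}$ | $\Gamma_{\rm cvx}$ at $\alpha=1/d$ | $\Gamma$ at $\alpha=1/d$ |
|---|---|---|---|
| $p=1$ | $\Theta(\min(d,e^{\Theta(1/\alpha)}))$ | $\Theta(d)$ | $O(\log d)$ |
| $1<p<2$ | $\tilde\Theta(t)$ | $\tilde\Theta(d^{1/p})$ | $O(\log d)$ |
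| $p=2$ | $O(\ln\frac1\alpha)$ | $O(\log d)$ | $O(\log d)$ |
| $2<p<3$ | $\tilde\Theta(d^{1-2/p}t^{3-p})$ | $\tilde\Theta(d^{1/p})$ | $\tilde\Theta(d^{1-2/p})$ |
| $3\le p<\infty$ | $\tilde\Theta(d^{1-2/p})$ | $\tilde\Theta(d^{1-2/p})$ | $\tilde\Theta(d^{1-2/p})$ |

▶ **Theorem 2** (Only nearly Euclidean norms have a big ball; informal). *Let a norm on $\mathbb R^d$ have Banach–Mazur distance $D$ from $\ell_2^d$, and let $\alpha=1/(20d^2)$. Then $\Gamma_{\rm cvx}\ge D/(22c)-3$ for every $c>1$, and $\Gamma_{\rm cvx}=O(\log 2d)$ for $c\ge2D$.*

At this error, the gap at which logarithmic cost becomes possible is therefore $D$, up to a factor $O(\log 2d)$.

**Dimension reduction.** Our bounds also answer a question that does not mention privacy.

▶ **Theorem 3** (Linear embeddings; informal). *Consider random linear maps from $\ell_p^d$ into arbitrary normed spaces that preserve the length of each fixed vector, up to a fixed distortion $b>1$, with probability $1-\alpha$. For small $\alpha$, the least target dimension is $\tilde\Theta(\Phi_p)$ for $1<p<\infty$, $p\ne2$, and $\Theta(\min(d,e^{\Theta(1/\alpha)}))$ for $p=1$.*

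### 1.2 Techniques

We use the test-family template of [4]. For each body $C$ we define a set $G(C)$ of centres around which $C$ looks correct, and we bound $|G(C)|/|C|$.

**Comparing two noises.** Let $X$ be a random centre, and suppose that adding a product noise $z$ raises its entropy only slightly. Let $w$ be another bounded product noise with at most a quarter of the variance. We show that $X+w$ is an average of outcomes of $X+z$, up to a correction of small $\ell_1$-norm (Theorem 11). So a convex body that serves many centres and accepts $z$ nearly accepts $w$. For $p\ne2$ we can choose $z$ near and $w$ far. The correction is then absorbed along the coordinate axes, after a multi-scale bound on how thin the body can be (Lemma 13).

**A convex decoder.** For the upper bound we write $|a|^p$ as a mixture of hinges $(|a|-h)_+$ and estimate the sum of each hinge by subsampling and hashing. Averaging replaces the median, so the estimate is a convex function of the query.

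### 1.3 Related work

The closest work is [4], whose transfer lemma and ball blanket we adapt. Goswami et al. [8] study a different restriction on filters, the absence of false negatives.

Andoni, Krauthgamer and Razenshteyn [2] characterize the norms with constant-size sketches when decoding is unrestricted. That class includes $\ell_p$ for all $p\le2$. For linear embeddings, Charikar and Sahai [6] treat $\ell_1$. Lee, Mendel and Naor [16] give $O(d)$ points of $\ell_p^d$ on which every linear map into Hilbert space has distortion $\Omega(d^{|1/p-1/2|})$. With John's theorem, this forces dimension $\Omega(d^{|2/p-1|})$ for any target norm when $\alpha\ll1/d$. Johnson and Naor [13] develop this line of argument for general Banach spaces. Theorem 3 raises the exponent to the optimal $1/p$ for $1<p<3$, $p\ne2$, and Theorem 1 needs no linearity. Exponential dimension bounds for oblivious subspace embeddings of $\ell_1$ into $\ell_1$ appear in [22, 17]. Our $\ell_1$ bound concerns single vectors and every target norm.

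Our coupling proceeds one coordinate at a time, as in Marton's method [18], and controls barycentres, as in weak transport [9]. The use of Hellinger distances between adjacent shifts follows [3]. The upper bounds build on stable sketches [10] and on subsampled hashing [5, 11], which Clarkson and Woodruff [7] combine with convex losses. Andoni [1] embeds $\ell_p^d$, $p>2$, linearly into $\ell_\infty$ of dimension $O(d^{1-2/p}\log d)$, with constant distortion and constant failure probability.

### 1.4 Limitations

Our lower bounds concern convex mechanisms, with false positives counted with multiplicity. Polylogarithmic gaps remain for $p>2$, and for $1<p<2$ when $d^{1/p}<\alpha^{-1/(p-1)}$. The constant in the exponent for $p=1$ is open. Our mechanisms store one point, although the lower bounds extend to larger sets by restriction. We work in a large cube, since convexity is not natural on a torus.

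## 2 Model and the transfer lemmas

Fix a norm on $\mathbb R^d$, the universe $U=[-N,N]^d$, and parameters $r>0$, $c>1$, $\alpha\in(0,\frac12)$ and $\delta\in[0,\frac14]$. Entropies use natural logarithms.

▶ **Definition 4** (Convex mechanism). *A convex mechanism maps $S\subseteq U$ with $|S|\le1$ to a random finite multiset $\mathcal C$ of closed convex subsets of $U$, called* blankets, *and accepts their union. It must satisfy:*

(i) Completeness. *On input $\{x\}$ one can single out $C_x\in\mathcal C\cup\{\emptyset\}$, without revealing the choice, so that $\Pr[q\in C_x]\ge1-\alpha$ for each near $q\in U$.*

(ii) Soundness. *Each far $q\in U$ lies in at most $\alpha$ blankets in expectation. On input $\emptyset$, every query is far.*

(iii) Privacy. *For every $x$ and every event $E$, $\Pr_{\{x\}}[E]\le e^\varepsilon\Pr_\emptyset[E]+\delta$, and likewise with the inputs exchanged.*

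*Let $\varepsilon_N$ be the infimum of the achievable $\varepsilon$, and put $\Gamma_{\rm cvx}=\sup_N\varepsilon_N-\ln\frac1\alpha$.*

▶ **Remark 5** (On the model). Every correct private mechanism whose accept set is closed and convex qualifies. The mechanisms of [4] release at most one body, and their privacy analysis has it cover each point with probability $\alpha$ on input $\emptyset$. One body can do so only if the universe has at most $1/\alpha$ times its volume. Decoys remove this restriction.

By scaling, $\Gamma_{\rm cvx}$ does not depend on $r$. In $\ell_p^d$ it is nondecreasing in $d$, because blankets can be intersected with a coordinate subspace. All our upper bounds have $\delta=0$.

▶ **Definition 6** (Convex test family). *Let $|\cdot|$ denote either volume or the number of integer points; in the second case, centres are integer points. A map $C\mapsto G(C)\subseteq C$ on compact convex sets is an $\omega$-test family if:*

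(T1) *$\Pr[x\in G(C)]\ge\frac12$ whenever the random set $C$ errs with probability at most $\alpha$ on each near or far query within some fixed distance of the centre $x$;*

(T2) *$|G(C)|\le\omega|C|$ for every $C$.*

▶ **Lemma 7** (Transfer; after [4, Lemma 9]). *An $\omega$-test family gives $\Gamma_{\rm cvx}\ge\ln\frac1\omega-\ln4$.*

**Proof.** Let $x$ be a centre away from the boundary of $U$. By (T1) applied to $C_x$, the event $x\in\bigcup_{C\in\mathcal C}G(C)$ has probability at least $\frac12$ on input $\{x\}$. Hence it has probability at least $e^{-\varepsilon}/4$ on input $\emptyset$. Summing or integrating over $x$ gives, as $N\to\infty$,
$$(1-o(1))\,|U|\,\frac{e^{-\varepsilon}}4\le\mathbb E_\emptyset\sum_{C\in\mathcal C}|G(C)|\le\omega\,\mathbb E_\emptyset\sum_{C\in\mathcal C}|C|\le\omega\alpha|U|.\qquad◀$$

The choice $G(C)=C$ gives the baseline $\Gamma_{\rm cvx}\ge-\ln4$.

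For upper bounds, define a *$(k,b,\alpha)$-embedding* to be a random seminorm $\nu$, whose kernel has codimension at most $k$, such that
$$\Pr\big[\|v\|/b\le\nu(v)\le\|v\|\big]\ge1-\alpha\quad\text{for each }v.$$
This is the same as a random linear map into a random normed space of dimension at most $k$.

▶ **Lemma 8** (Lifting). *If a $(k,b,\alpha/3)$-embedding exists with $1\le b<c$, then $\Gamma_{\rm cvx}\le k\ln\frac{c+b}{c-b}+\ln6$.*

**Proof.** Take $r=1$, $\rho=\frac12(c/b-1)$ and $R=\rho+1$. Draw $\nu$ and work in the quotient of $\mathbb R^d$ by its kernel, normed by $\nu$.

On input $\emptyset$, draw a Poisson process of intensity $\alpha/(3\operatorname{vol}B(R))$ on the $R$-neighbourhood of the image of $U$. For each of its points $o$, release the preimage in $U$ of $B(o,R)$. On input $\{x\}$, do the same with probability $\alpha/3$. Otherwise, condition the process on having a point in $B(x,\rho)$, and let $C_x$ be the blanket of such a point.

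*Privacy.* The unconditioned process has on average $m$ points in $B(x,\rho)$, where $\frac\alpha3(\rho/R)^k\le m\le1$. The likelihood ratio of the two processes therefore lies between $\alpha/3$ and $1/(1-e^{-m})\le2/m$. Finally, $R/\rho=\frac{c+b}{c-b}$.

*Correctness.* A near query has $\nu(q-x)\le1$ except with probability $\alpha/3$, which gives (i). For a far query, the points outside $B(x,\rho)$ contribute at most $\alpha/3$ covering blankets in expectation. The points inside number at most $m/(1-e^{-m})\le2$ in expectation. They can cover $q$ only if $\nu(q-x)\le R+\rho=c/b$, which has probability at most $\alpha/3$. This gives (ii). ◀

## 3 Every norm: the distance from Euclidean space

The Banach–Mazur distance $D$ of a norm from $\ell_2^d$ is the least value, over Euclidean norms, of the ratio between the largest and smallest Euclidean length of a unit vector.

▶ **Theorem 9** (Formal version of Theorem 2). *If $\alpha\le1/(20d^2)$, then $\Gamma_{\rm cvx}\ge D/(22c)-3$. If $c\ge2D$, then $\Gamma_{\rm cvx}=O(\ln\frac1\alpha)$ for every $\alpha$, with an absolute constant.*

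**Proof.** The Johnson–Lindenstrauss lemma [12] gives an $(O(\ln\frac1\alpha),\frac32D,\frac\alpha3)$-embedding, so Lemma 8 proves the upper bound. For the lower bound take $r=1$.

*Test vectors.* We use the classical duality for factorization through Hilbert space [19, Ch. 2]. Let $P=\operatorname{conv}\{vv^{\mathsf T}:\|v\|=1\}$. The compact convex set $P-\frac{D^2}2P$ meets the positive semidefinite cone. Otherwise, separation gives $Q\succeq0$ with $v^{\mathsf T}Qv<\frac{D^2}2v'^{\mathsf T}Qv'$ for all unit vectors $v,v'$, contradicting the definition of $D$.

So there are random unit vectors $a,a'$ with $\mathbb E\,aa^{\mathsf T}\succeq\frac{D^2}2\mathbb E\,a'a'^{\mathsf T}$. By Carathéodory's theorem, each takes at most $2d^2$ values. With probability $\frac12$, replace $a$ by a random member of a basis of unit vectors. Then choose coordinates in which $\mathbb E\,aa^{\mathsf T}=I$. Now $a$ takes at most $3d^2$ values, and $\mathbb E\,a'a'^{\mathsf T}\preceq4D^{-2}I$.

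If $\|e\|_2\le1$, then $e=\mathbb E[\langle e,a\rangle a]$ and $\mathbb E|\langle e,a\rangle|\le1$. So the convex hull of the values of $\pm a$ contains the Euclidean unit ball.

Let $G=G(C)$ consist of the $x$ such that $x\pm a\in C$ for every value of $a$, and $\Pr_{a'}[x+2ca'\in C]\le\frac14$.

(T1): the failure probability is at most $6d^2\alpha+4\alpha\le\frac12$.

(T2): suppose $G$ has positive volume. Put
$$\theta=1+\ln(|C|/|G|),\qquad f(y)=\big(e^{-\theta\operatorname{dist}_2(y,G)}-e^{-\theta}\big)_+.$$
If $f(y)>0$, then $y=x+e$ with $x\in G$ and $\|e\|_2<1$, so $y$ and $x-e$ both lie in $C$. If also $y+4ca'\in C$, then its midpoint with $x-e$, which is $x+2ca'$, lies in $C$. Hence $f(y+4ca')=0$ with probability at least $\frac34$, and
$$\frac34\int f\le\mathbb E\int|f(y+4ca')-f(y)|\,dy\le4c\int\mathbb E|\langle\nabla f,a'\rangle|\le\frac{8c}D\int\|\nabla f\|_2.$$
Almost everywhere $\|\nabla f\|_2\le\theta(f+e^{-\theta}\mathbf 1_C)$. Also $e^{-\theta}|C|=|G|/e\le\int f$. So $\frac34\le16c\theta/D$, which gives $\theta\ge D/(22c)$. Apply Lemma 7. ◀

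In $\ell_p^d$ this yields only $\Omega(d^{|1/p-1/2|})$, and only for very small $\alpha$. The next section obtains the right exponents.

## 4 ℓ_p: a comparison inequality

### 4.1 Comparing two noises

Let $z,w$ be independent random vectors in $\{-M,\dots,M\}^n$, each with i.i.d. centred coordinates. We call $(z,w)$ a *noise pair of height $M$* if
$$\Pr[z_1=0]\ge\tfrac14,\qquad\Pr[z_1=1]\ge\tfrac14,\qquad\mathbb Ez_1^2\ge4\,\mathbb Ew_1^2>0.$$
Given a law $\mu$ on $\mathbb Z$, call $a$ *steep* if $\mu(a')<\mu(a)/4$ for some integer $a'$ with $|a'-a|\le2M$.

We use Strassen's theorem [20] for finitely supported real variables. It says that if $\mathbb E\phi(\xi')\le\mathbb E\phi(\xi'')$ for all convex $\phi$, then some *martingale kernel* maps the law of $\xi'$ to that of $\xi''$. A martingale kernel is a random map whose mean output equals its input.

▶ **Lemma 10** (One coordinate). *Let $\xi\sim\mu$ have finite support in $\mathbb Z$ and be independent of a noise pair $(z,w)$. Put $\xi'=\xi$ if $\xi$ is steep, and $\xi'=\xi+w_1$ otherwise. Then a martingale kernel maps the law of $\xi'$ to that of $\xi+z_1$, and*
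$$\Pr[\xi\text{ is steep}]\le256M^2\big(H(\xi+z_1)-H(\xi)\big).$$

**Proof.** *Convex order.* For $i\in\mathbb Z$ let $\psi_z(i)=\mathbb E|z_1-i|-|i|$. This is nonnegative and vanishes for $|i|\ge M$. Its sum is $\mathbb Ez_1^2$, because $\sum_{|i|\le M}(|a-i|-|i|)=a^2$ for integers $|a|\le M$. Define $\psi_w$ likewise.

Let $m_i=\min_{|a-i|\le M}\mu(a)$. A non-steep $a$ with $|a-i|\le M$ has $\mu(a)\le4m_i$. Hence
$$\mathbb E|\xi'-i|-\mathbb E|\xi-i|=\sum_{a\text{ not steep}}\mu(a)\psi_w(i-a)\le4m_i\,\mathbb Ew_1^2,$$
$$\mathbb E|\xi+z_1-i|-\mathbb E|\xi-i|=\sum_a\mu(a)\psi_z(i-a)\ge m_i\,\mathbb Ez_1^2.$$
So $\mathbb E|\xi'-i|\le\mathbb E|\xi+z_1-i|$ for all $i$, and the two variables have the same mean. On a finite interval of integers, every convex function is an affine function plus a nonnegative combination of the functions $|\cdot-i|$. Strassen's theorem gives the kernel.

*Steep mass.* Put $g_i=(\sqrt{\mu(i+1)}-\sqrt{\mu(i)})^2$. If $a$ is steep with witness $a'$, then Cauchy–Schwarz gives
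$$\mu(a)\le4\big(\sqrt{\mu(a)}-\sqrt{\mu(a')}\big)^2\le8M\sum_{i=a-2M}^{a+2M-1}g_i.$$
So the steep mass is at most $32M^2\sum_ig_i$.

Let $\mu_a$ be $\mu$ shifted by $a$, and let $\bar\mu$ be the law of $\xi+z_1$. Using $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$ on the terms $a=0,1$, we get
$$H(\xi+z_1)-H(\xi)=\sum_a\Pr[z_1=a]\,\mathrm{KL}(\mu_a\|\bar\mu)\ge\tfrac18\|\sqrt{\mu_0}-\sqrt{\mu_1}\|_2^2=\tfrac18\sum_ig_i.\qquad◀$$

▶ **Theorem 11** (Comparison). *Let $X$ have finite support in $\mathbb Z^n$ and be independent of a noise pair $(z,w)$ of height $M$. There is a random vector $Y$, coupled with $(X,w)$ and distributed as $X+z$, such that $\mathbb E[Y\mid X,w]=X+w-u$, where $|u_j|\le|w_j|$ for all $j$ and*
$$\mathbb E\|u\|_1\le256M^2\,\mathbb E|w_1|\,\big(H(X+z)-H(X)\big).$$

**Proof.** Let $V^j=X+(z_1,\dots,z_j,0,\dots,0)$. We generate $Y_j$ from $X$, $w_j$, $Y_{<j}$ and fresh randomness, so that $\tilde V^j=(Y_{\le j},X_{>j})$ has the law of $V^j$.

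At step $j$, let $\mu$ be the law of coordinate $j$ of $\tilde V^{j-1}$ given its other coordinates. Let $B_j$ be the event that $X_j$ is steep for $\mu$. Obtain $Y_j$ by applying the kernel of Lemma 10 to $X_j+w_j(1-\mathbf 1_{B_j})$.

The variable $w_j$ is independent of $\tilde V^{j-1}$. So, given the other coordinates, $Y_j$ has the law of $\xi+z_1$ with $\xi\sim\mu$. Hence $\tilde V^j$ has the law of $V^j$.

The martingale property gives $\mathbb E[Y_j\mid X,w,Y_{<j}]=X_j+w_j-w_j\mathbf 1_{B_j}$. Thus $u_j=w_j\Pr[B_j\mid X,w]$. Since $B_j$ is independent of $w_j$, we have $\mathbb E|u_j|=\mathbb E|w_1|\Pr[B_j]$.

Finally, $V^j$ and $V^{j-1}$ agree outside coordinate $j$. Lemma 10 and the chain rule give $\Pr[B_j]\le256M^2(H(V^j)-H(V^{j-1}))$, and these bounds telescope. ◀

### 4.2 The convex test

For a compact convex $C\subseteq\mathbb R^n$ and a point $x$, define
$$\|y\|_x=\inf\{a>0:\ x\pm y/a\in C\}\in[0,\infty],\qquad L_j=L_j(x)=\|e_j\|_x.$$
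If $x\notin C$, this function is identically infinite. If $x\in C$, it is even, positively homogeneous and subadditive, and $\|y\|_x\le1$ implies $x+y\in C$. A value $L_j>1/r$ means that $C$ is too thin along axis $j$.

Fix $r>0$, $\beta>0$ and a noise pair of height $M$. Let $G(C)$ consist of the $x\in C\cap\mathbb Z^n$ such that:

(a) $\Pr_z[x+z\notin C]\le\beta$;

(b) $\sum_jL_j\le1/(16\beta M)$;

(c) with probability at least $\frac12$ over $w$, both $x+w/2\notin C$ and $\sum_j|w_j|(L_j-1/r)_+\le\frac12$.

▶ **Theorem 12** (Convex test inequality). *For every compact convex $C$ with $G=G(C)$ nonempty,*
$$\Delta:=\ln\frac{|C\cap\mathbb Z^n|}{|G|}\ \ge\ \frac{r}{2048M^2\,\mathbb E|w_1|}-1-\beta n\ln(2M+1).$$

**Proof.** *Entropy.* Let $X$ be uniform on $G$. The vector $X+z$ takes at most $|G|(2M+1)^n$ values, and lies outside $C$ with probability at most $\beta$. Conditioning on whether it lies in $C$ gives
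$$H(X+z)-H(X)\le1+\Delta+\beta n\ln(2M+1).\tag{1}$$

*Barycentre.* Take $Y$ and $u$ from Theorem 11. If $Y\in C$, put $Y'=Y$. Otherwise let $Y'$ be a point of $G$ with $\|Y-Y'\|_\infty\le M$. Put $v=\mathbb E[Y-Y'\mid X,w]$. Then $\mathbb E\|v\|_\infty\le\beta M$, and by convexity
$$X+w-u-v=\mathbb E[Y'\mid X,w]\in C.$$

*Midpoint.* If $\|u+v\|_X\le1$, then $X+u+v\in C$, and so the midpoint $X+w/2$ lies in $C$. On the event in (c) we therefore have
$$1<\sum_jL_j|u_j|+\|v\|_\infty\sum_jL_j\le\frac{\|u\|_1}r+\frac12+\frac{\|v\|_\infty}{16\beta M},$$
where we used $|u_j|\le|w_j|$ and (b). This event has probability at least $\frac12$, so $\mathbb E\|u\|_1/r+\frac1{16}\ge\frac14$. In particular $\mathbb E\|u\|_1\ge r/8$. Combine this with Theorem 11 and (1). ◀

### 4.3 Passing the test

It remains to verify (T1). In this subsection $C$ is a random compact convex set that is correct for $x$ in $\ell_p^n$, as in (T1). All queries used lie within $\ell_\infty$-distance $\max(r,M)$ of $x$.

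If $y$ is fixed and $\|y\|_p\le a$, then the points $x\pm ry/a$ are near, so
$$\Pr_C[\|y\|_x>a/r]\le2\alpha.\tag{2}$$
If $y=\sum_{j\in J}\pm e_j$ has independent random signs, then for every fixed $C$,
$$\Pr_y\big[\|y\|_x\ge\max_{j\in J}L_j\big]\ge\tfrac12.\tag{3}$$
Indeed, flipping all signs except the $j$-th pairs $y$ with a vector $y'$ such that $(y+y')/2=\pm e_j$.

Put $\varphi_p(s)=s^{1-1/p}$ for $p>1$, and $\varphi_1(s)=\ln(2s)$.

▶ **Lemma 13** (Thin axes). *Let $s\ge1$ and $0<\vartheta\le1$, and let $T\subseteq[n]$ be a fixed set with $|T|\le s$. For a constant $K_p$,*
$$\Pr_C\Big[\sum_{j\in T}(L_j-1/r)_+>\vartheta s^{1/p}/r\Big]\le K_p\,\alpha\,\varphi_p(s)/\vartheta.$$

**Proof.** Assume $T\ne\emptyset$. For $0\le i\le I=\lceil\log_2s\rceil$, let $N_i$ count the $j\in T$ with $L_j>2^{i/p}/r$. Put $Z_i=\min(1,2^iN_i/s)$.

Let $J$ be the set of outcomes of $2^i$ independent uniform draws from $T$. Given $C$, it contains a counted index with probability at least $1-e^{-2^iN_i/s}\ge Z_i/2$. By (2) with $a=2^{i/p}$ and by (3), $\mathbb EZ_i\le8\alpha$.

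So all $Z_i$ are less than $1$, except with probability $8\alpha(I+1)=O_p(\alpha\varphi_p(s))$. In that case $N_I=0$, and
$$\sum_{j\in T}(L_j-1/r)_+\le\frac1r\sum_{i<I}2^{(i+1)/p}N_i\le\frac{2s}r\sum_{i<I}2^{-i(1-1/p)}Z_i.$$
The last expression has mean $O_p(\alpha\varphi_p(s)s^{1/p}/r)$. Apply Markov's inequality. ◀

For $p<2$, the near noise has rare spikes and the far noise is flat.

▶ **Proposition 14.** *There is $\kappa=\kappa(p,c)>0$ such that $\Gamma_{\rm cvx}\ge\Omega(\min(d,e^{\kappa/\alpha}))-O(1)$ for $p=1$, and $\Gamma_{\rm cvx}\ge\Omega(t)-O(1)$ for $1<p<2$.*

**Proof.** Let $W=\lfloor2c\rfloor+1$, and let $M$ be the least integer with $M^{2-p}\ge16W^2$. Let $w_1=\pm W$ with equal probability. Let $z_1$ equal each of $\pm1$ with probability $\frac14$, each of $\pm M$ with probability $M^{-p}/8$, and $0$ otherwise. This is a noise pair of height $M$, and $\mathbb E|z_1|^p=\frac34$.

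Choose $\kappa$ small in terms of $M$, $W$ and $K_p$. Restrict to the largest dimension $n\le d$ with $\alpha\varphi_p(n)\le\kappa$. We may assume that $n$ exists and exceeds a large constant, since otherwise the baseline suffices. Put
$$r=n^{1/p},\qquad\beta=8(\alpha+16M^p/n).$$
Then $\alpha\le\kappa$ and $\alpha n\le\kappa r$, so $\beta n\le9\kappa r$.

(T1): Chebyshev's inequality gives $\Pr[\|z\|_p>r]\le16M^p/n$. By Markov's inequality, (a) fails with probability at most $\frac18$.

Apply Lemma 13 with $T=[n]$, $s=n$ and $\vartheta=1/(2W)$. Except with probability $2WK_p\kappa$, we have $\sum_j(L_j-1/r)_+\le1/(2W)$. This gives the second condition of (c) for every $w$. It also gives $\sum_jL_j\le2n/r$, hence $x\in C$ and, for small $\kappa$, condition (b).

The point $x+w/2$ is always far, so $\Pr_w[x+w/2\in C]>\frac12$ has probability at most $2\alpha$. The three failure probabilities sum to less than $\frac12$.

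(T2): for small $\kappa$, Theorem 12 gives
$$\Delta\ge\frac r{2048M^2W}-1-9\kappa r\ln(2M+1)=\Omega(n^{1/p})-1.$$
Here $n=\min(d,\lfloor(\kappa/\alpha)^{p/(p-1)}\rfloor)$ for $p>1$, and $n=\min(d,\lfloor e^{\kappa/\alpha}/2\rfloor)$ for $p=1$. Apply Lemma 7. ◀

For $p>2$, the spikes go into the far noise. We also need Kahane's inequality [14, Ch. 2]: a sum $S$ of fixed vectors with independent random signs satisfies $\Pr[\|S\|>2a]\le4\Pr[\|S\|>a]^2$ in every normed space.

▶ **Proposition 15.** *Let $2<p<\infty$, $\alpha\le\alpha_0(p,c)$ and $\lambda_*=1+\ln d/\ln\frac1\alpha$. Then*
$$\Gamma_{\rm cvx}\ge\Omega\big(\Phi_p/\lambda_*^{\max(2,\,2/(p-2))}\big)-O(1).$$

**Proof.** By the baseline we may assume that $d$ is large. Take $n=d$. Let $\lambda\ge1$ be the least power of two with $\alpha^\lambda\le d^{-8}$, so that $\lambda\le16\lambda_*=O(\ln d)$. For a small constant $\kappa(p,c)$, consider any $s$ with
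$$128\le s\le\min\big((\kappa/\alpha)^{p/(p-1)},\ d\,(648c^2\lambda^2)^{-p/(p-2)}\big).\tag{4}$$
This range is nonempty for small $\alpha_0$ and large $d$. Put
$$r=\lambda d^{1/p},\qquad\beta=d^{-4},\qquad M=\lceil8cr/s^{1/p}\rceil\le9cr/s^{1/p}\le d^2.$$
Let $z_1$ be the average of two independent random signs. Let $w_1$ equal each of $\pm M$ with probability $s/(2d)$, and $0$ otherwise. By (4),
$$\mathbb Ew_1^2\le81c^2\lambda^2(s/d)^{1-2/p}\le\tfrac18,$$
so this is a noise pair.

*Condition (b).* By (2) and (3) with $J=[d]$, all $L_j$ are at most $1$, except with probability $4\alpha$. Then $x\in C$, the function $\|\cdot\|_x$ is a norm, and (b) holds.

*Condition (a).* Always $\|z\|_p\le d^{1/p}$. By (2) and Markov's inequality, $\Pr_z[\|z\|_x>1/\lambda]\le16\alpha$, except with probability $\frac18$. Applying Kahane's inequality $\log_2\lambda$ times gives
$$\Pr_z[\|z\|_x>1]\le(64\alpha)^\lambda\le\alpha^{\lambda/2}\le\beta.$$

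*Condition (c).* The support $T$ of $w$ has size in $[s/2,2s]$, except with probability $4/s\le\frac1{32}$. For such $w$, the point $x+w/2$ is far. Apply Lemma 13 with $2s$ in place of $s$ and $\vartheta=1/(36c)$, noting that $M\vartheta(2s)^{1/p}/r\le\frac12$. For random $C$ and $w$, the event in (c) then fails with probability at most
$$\tfrac1{32}+\alpha+72cK_p\,\alpha s^{1-1/p}\le\tfrac1{16}.$$
By Markov's inequality, (c) fails with probability at most $\frac18$. This proves (T1).

(T2): since $\mathbb E|w_1|=sM/d$ and $\beta d\ln(2M+1)\le1$, Theorem 12 gives
$$\Delta\ge\frac{rd}{2048M^3s}-2=\Omega\big(d^{1-2/p}s^{3/p-1}/\lambda^2\big)-2.\tag{5}$$
For $p\ge3$ take $s=128$. For $p<3$ take the largest $s$ in (4), which satisfies $s^{1/p}=\Omega(t\lambda^{-2/(p-2)})$. Apply Lemma 7. ◀

## 5 ℓ_p: matching mechanisms

### 5.1 Two embeddings

Fix a distortion $b>1$. Constants in this subsection depend on $p$ and $b$. The first embedding is Indyk's stable sketch [10], decoded by a mean.

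▶ **Proposition 16** (Stable embedding). *The space $\ell_p^d$ has a $(k,b,\alpha)$-embedding with $k=O(\alpha^{-1/(p-1)})$ for $1<p<2$, and with $k=e^{O(1/\alpha)}$ for $p=1$.*

**Proof.** Let $S$ be a $k\times d$ matrix of independent standard symmetric $p$-stable variables. For a unit vector $v$, the $|(Sv)_i|$ are independent copies of a variable $Z$ with $\Pr[Z>y]=\Theta(y^{-p})$ for $y\ge1$. For a threshold $\tau$, put
$$m=\mathbb E[Z\mathbf 1_{Z\le\tau}],\qquad\eta=\frac{b-1}{b+1},\qquad\nu(v)=\frac{\|Sv\|_1}{(1+\eta)mk}.$$
Truncation at $\tau$ and Chebyshev's inequality bound the failure probability by $O(k\tau^{-p}+\tau^{2-p}/(km^2))$. For $p>1$, the choice $\tau=k$ gives $O(k^{1-p})$. For $p=1$, the choice $\tau=k\ln k$ gives $m=\Omega(\ln k)$ and failure probability $O(1/\ln k)$. ◀

▶ **Theorem 17** (Hinge embedding). *For $1<p<\infty$, $p\ne2$, the space $\ell_p^d$ has a $(k,b,\alpha)$-embedding with $k=\tilde O(\Phi_p)$.*

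The proof is in Appendix A. It starts from the identity
$$\|v\|_p^p=p(p-1)\int_0^\infty h^{p-2}\sum_j(|v_j|-h)_+\,dh.\tag{6}$$
At level $h$, it samples coordinates at rate about $h^p\min(1/h,\alpha^{-1/(p-1)})$. With the first choice in the minimum, no coordinate can dominate the estimate. With the second, a dominating coordinate is sampled with probability at most about $\alpha$.

### 5.2 The ℓ_p theorem

▶ **Theorem 18** (Formal version of Theorem 1). *Fix $c>1$ and $1\le p<\infty$. In $\ell_p^d$, for every $\delta\in[0,\frac14]$:*

1. *If $p=1$, then $\Omega(\min(d,e^{\Omega(1/\alpha)}))-O(1)\le\Gamma_{\rm cvx}\le O(\min(d,e^{O(1/\alpha)}))$.*
2. *If $1<p<2$, then $\Omega(t)-O(1)\le\Gamma_{\rm cvx}\le\min\big(\tilde O(t),\,O(\alpha^{-1/(p-1)})\big)$.*
3. *If $p=2$, then $\Gamma_{\rm cvx}=O(\min(d,\ln\frac1\alpha))$, the order found in [4].*
4. *If $p>2$, then $\Gamma_{\rm cvx}=\tilde O(\Phi_p)$. If also $\alpha\le\alpha_0(p,c)$, then $\Gamma_{\rm cvx}\ge\Omega(\Phi_p/\lambda_*^{O(1)})-O(1)$, where $\lambda_*=1+\ln d/\ln\frac1\alpha$.*

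**Proof.** The lower bounds are Propositions 14 and 15. For the upper bounds, apply Lemma 8 with $b=\sqrt c$ to the identity map, to Proposition 16, to Theorem 17, and for $p=2$ to the Johnson–Lindenstrauss map. ◀

▶ **Remark 19** (Unrestricted mechanisms). Take the majority vote of $O(\ln\frac1\alpha)$ independent mechanisms from Theorem 18, each with error $\frac14$. This gives $\varepsilon^*=O(\ln\frac1\alpha)$ for $p\le2$ and $\varepsilon^*=\tilde O(d^{1-2/p})$ for $p>2$.

For $\alpha\le\frac15$, the second bound is nearly tight by a standard reduction. Let $P$ and $Q$ be the output laws on $\{x\}$ and $\emptyset$. The measure $\min(P,e^\varepsilon Q)$ has mass at least $\frac34$. Rejection sampling from public samples of $Q$ transmits a sample of its normalization with $O(\varepsilon+1)$ bits, except with probability $0.01$. The receiver then answers any near or far query with error below $\frac13$. Distinguishing $\|x-q\|_\infty\le1$ from $\|x-q\|_\infty\ge m$ needs $\Omega(d/m^2)$ bits [3]. Take $r=d^{1/p}$ and $m=\lfloor cr\rfloor+1$.

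## 6 Dimension lower bounds for all target norms

▶ **Corollary 20** (Formal version of Theorem 3). *Fix $b>1$ and a finite $p\ne2$, and let $\alpha\le\alpha_1(p,b)$. The least $k$ for which $\ell_p^d$ has a $(k,b,\alpha)$-embedding obeys the bounds stated for $\Gamma_{\rm cvx}$ in Theorem 18, without the additive constants. Hidden constants now depend on $p$ and $b$.*

**Proof.** The upper bounds come from the identity map and Section 5.1. Conversely, by Lemma 8 such an embedding gives $\Gamma_{\rm cvx}\le k\ln3+\ln6$ at gap $2b$ and error $3\alpha$. Apply Theorem 18, and use $k\ge1$ to absorb the additive constants. ◀

## 7 Discussion

**Why 2 and 3.** The test of Section 4 needs a near noise with more variance than a far noise. In high-dimensional $\ell_2$, variance determines length, so no such pair exists.

For $p>2$, consider detecting a vector with $s$ equal nonzero coordinates. To withstand a single outlier, a convex decoder must sample about $s^{1/p}$ of them. Each sample needs about $(d/s)^{1-2/p}$ hash buckets to stand out from dense noise. The product is the quantity $d^{1-2/p}s^{3/p-1}$ in (5), which grows with $s$ exactly when $p<3$.

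**Open problems.** Our mechanisms serve the data point with one blanket, while a majority vote uses a union of many convex pieces. How does the cost fall as the number of permitted pieces grows? We also do not know whether $D$ can be replaced by $D^2$ in Theorem 9 at fixed $c$, as it can in $\ell_p^d$. Finally, the logarithmic factors in Theorem 18 remain to be determined.

## A Proof of Theorem 17

We use two forms of Bernstein's inequality [21, Sec. 2.8].

- A sum of independent centred terms bounded by $a$, with total variance at most $\sigma^2$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2\sigma^2+2ay/3))$.
- If $\mathbb Ee^{|Z|/a}\le2$ and $y\le a$, the average of $R$ independent copies of $Z$ deviates from its mean by more than $y$ with probability at most $2\exp(-\Omega(Ry^2/a^2))$.

*Construction.* Let $\Lambda=K\ln(2d/\alpha)$ for a large constant $K=K(p,b)$. Put
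$$h_0=\frac{d^{-1/p}}{\Lambda},\qquad\ell=\ln\frac1{h_0}\le\Lambda,\qquad R=\lceil\Lambda^{4p+6}\rceil,\qquad\tau=(4R/\alpha)^{1/(p-1)}.$$
For $h\in[h_0,1]$ put
$$t_h=\min(1/h,\tau),\qquad\rho_h=h^pt_h\le1,\qquad m_h=\big\lceil\Lambda^{4p}t_h\max\big(1,(h/h_0)^{p-2}\big)\big\rceil.$$

One repetition draws $h\in[h_0,1]$ with density $1/(h\ell)$. It keeps each coordinate independently with probability $\rho_h$. Each kept coordinate receives a random sign and a uniform bucket in $[m_h]$. Writing $B_i(v)$ for the signed sum in bucket $i$, define
$$f(v)=a_h\sum_i(|B_i(v)|-h)_+,\qquad a_h=\frac{p(p-1)\ell}{h\,t_h}.$$
Let $F$ be the average of $R$ independent repetitions. It is convex and even, and $F(0)=0$.

The function $F$ depends on at most $k=R\max_hm_h$ linear forms. We have $1\le t_h\le\min(1/h_0,\tau)=\tilde O(t)$. For $p<2$ this gives $m_h=\tilde O(t)$. For $p>2$, the bound $h\le1/t_h$ gives $m_h=\tilde O(d^{1-2/p}t_h^{3-p})$. In all cases $k=\tilde O(\Phi_p)$.

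Fix $v$ with $\|v\|_p\le1$. We claim that
$$F(v)=\|v\|_p^p+O_p(\Lambda^{-1}+\Lambda^{1-p})\quad\text{with probability at least }1-\alpha/2.\tag{7}$$
Given $h$, call coordinate $j$ *light* if $|v_j|\le h/\Lambda^2$, *huge* if $|v_j|>ht_h$, and *medium* otherwise.

*Step 1: huge coordinates.* These exist only if $t_h=\tau$, and then there are at most $(h\tau)^{-p}$ of them. A repetition keeps one with probability at most $\tau^{1-p}$. So no repetition keeps one, except with probability $\alpha/4$. We also note that
$$h^{p-1}\sum_{j\text{ huge}}|v_j|\le\tau^{1-p}\le\Lambda^{-2},\qquad h^{p-1}\sum_{j\text{ medium}}|v_j|\le\Lambda^{2p-2}.\tag{8}$$

*Step 2: light coordinates.* Their squares sum to at most $h^{2-p}$ if $p<2$, and to at most $d^{1-2/p}\le h_0^{2-p}$ if $p>2$. In both cases, their contribution to a bucket has variance at most $h^2/\Lambda^{4p}\le h^2/\Lambda^3$. Its terms are bounded by $h/\Lambda^2$. So it exceeds $h/\Lambda$ in absolute value with probability at most $2e^{-3\Lambda/8}$. There are $(d\Lambda)^{O_p(1)}$ buckets in total. For large $K$, this happens in none of them, except with probability $\alpha/8$.

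Let $B_i'$ be the contribution of the medium coordinates to bucket $i$. Put $\gamma_\pm=1\mp1/\Lambda$ and
$$f^\pm=a_h\sum_i(|B_i'|-\gamma_\pm h)_+.$$
Outside the two exceptional events, $f^-\le f(v)\le f^+$ in every repetition.

*Step 3: concentration.* We have $0\le f^\pm\le p^2\Lambda W$, where $W$ is the sum of $|v_j|/(ht_h)$ over the kept medium coordinates. Given $h$, this is a sum of independent terms in $[0,1]$. Its mean is at most $\Lambda^{2p-2}$ by (8). Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp(W/\Lambda^{2p})\le\exp(2/\Lambda^2)\le2.$$
Apply the second Bernstein inequality with $a=p^2\Lambda^{2p+1}$ and $y=1/\Lambda$. The averages of $f^+$ and $f^-$ are both within $1/\Lambda$ of their means, except with probability $4e^{-\Omega_p(\Lambda^2)}\le\alpha/8$.

*Step 4: means.* Let $g^\pm$ be the sum of $a_h(|v_j|-\gamma_\pm h)_+$ over the kept medium coordinates. Then $|f^\pm-g^\pm|$ is at most the sum of $a_h|v_j|$ over the kept medium coordinates that share a bucket with another one.

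There are at most $(\Lambda^2/h)^p$ medium coordinates. So a given kept one shares its bucket with probability at most $\rho_h(\Lambda^2/h)^p/m_h\le\Lambda^{-2p}$. By (8), $\mathbb E|f^\pm-g^\pm|\le p^2/\Lambda$.

Light coordinates have zero hinge. By (8), including the huge ones changes $\mathbb Eg^\pm$ by at most $p^2/\Lambda$. Therefore
$$\mathbb Ef^\pm=p(p-1)\int_{h_0}^1h^{p-2}\sum_j(|v_j|-\gamma_\pm h)_+\,dh+O_p(1/\Lambda).$$
By (6), the same expression with the integral over $(0,\infty)$ has main term $\gamma_\pm^{1-p}\|v\|_p^p$. The range $h<h_0$ contributes at most $ph_0^{p-1}\|v\|_1\le p\Lambda^{1-p}$. The range $h>1$ contributes $O_p(1/\Lambda)$, since there the integrand vanishes for $h>2$ and has at most $2^p$ nonzero hinges, each at most $1/\Lambda$. This proves (7).

*Step 5: the seminorm.* Put $\theta=(1+b^{-p})/2$, and let $\nu_0$ be the gauge of $\{F\le\theta\}$. This set is closed, convex and symmetric, and it contains a neighbourhood of $0$. So $\nu_0$ is a seminorm, and its kernel has codimension at most $k$.

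Let $v$ be a unit vector. For large $K$, applying (7) to $v/b$ and to $v$ gives $F(v/b)\le\theta<F(v)$ with probability at least $1-\alpha$. In that case $1<\nu_0(v)\le b$. Hence $\nu=\nu_0/b$ is a $(k,b,\alpha)$-embedding. ◀
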